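\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\tX}{\widetilde X}
\newcommand{\bfm}{\mathbf m}
\newcommand{\bfz}{\mathbf z}
\newcommand{\bfM}{\mathbf M}
\newcommand{\bfZ}{\mathbf Z}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{What does an imputation forget?\\
\large Distribution-free Bayes optimality and the sharp price of dropping the mask}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
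\maketitle

\begin{abstract}
How much is lost when a learner sees only imputed data? Le Morvan, Josse, Scornet and Varoquaux proved that nothing is lost asymptotically, provided that the covariates have a density and the imputation is smooth and topologically generic. We remove the density and smoothness assumptions, and we determine the loss in finite samples. For any distribution and any measurable imputation, shifting the imputed values by Lebesgue-almost any vector makes Impute-then-Regress Bayes optimal. If the data are bounded and the imputation is $\alpha$-H\"older, any learner that sees the missingness mask can then be matched by one that knows neither the mask nor the imputation, with twice the data and an extra risk of order $n^{-\alpha/(\alpha+d-1)}$. This holds for every missingness mechanism and every regression function. The rate is sharp up to constants, even for conditional-mean imputation of data missing completely at random. We deduce the minimax rate of Impute-then-Regress over H\"older classes, and show that a plain ReLU network attains it up to logarithms.
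\end{abstract}

\section{Introduction}

A common way to predict from incomplete covariates is to fill in the gaps and hand the completed table to a general-purpose regression algorithm. That algorithm is told neither which entries were filled in nor how. Yet the best prediction depends on which entries were missing, so the algorithm must recover this information from the table.

Asymptotically, it often can. \citet{josse} proved consistency for constant imputation of one variable missing at random. \citet{bertsimas} treated general imputations of one variable, and traced consistency to the possibility of undoing the imputation. The most general result we know is Theorem~3.1 of \citet{lemorvan}. It allows any mechanism and any number of incomplete variables: when the covariates have a density, a residual set of $\mathcal C^\infty$ imputations leads to Bayes optimal prediction.

That theorem leaves out discrete covariates and non-smooth imputers such as trees. It gives no way to turn a given imputation into a good one. It also gives no rate, and its authors leave the finite-sample behavior as an open problem. Rates have since been obtained for estimators that use the mask, in linear models \citep{ayme}, in nonparametric classification \citep{sell} and in nonparametric regression \citep{ma}. They do not tell what a learner loses when it receives the imputed table alone.

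This paper strengthens the theorem of \citet{lemorvan} on all these points, still for arbitrary missingness mechanisms.
\begin{itemize}
\item For \emph{every distribution} and \emph{every measurable imputation}, almost every constant shift of the imputed values is Bayes optimal. Most shifts separate the $2^d$ missing data patterns with a margin constant that is polynomial in $d$ (Theorem~\ref{th:shift}).
\item With an $\alpha$-H\"older imputation, \emph{any learner} that uses the mask can be matched without it, up to an extra risk of order $n^{-\alpha/(\alpha+d-1)}$ (Theorem~\ref{th:upper}).
\item This price is optimal up to a constant, jointly in the sample size and the size of the shift (Theorem~\ref{th:lower}). It is lower for parametric imputers, and when no pattern is rare (Proposition~\ref{prop:cheap}).
\item For $\beta$-H\"older Bayes predictors, the minimax rate of Impute-then-Regress is $n^{-2\beta/(2\beta+d)}+n^{-\alpha/(\alpha+d-1)}$. Least squares over multilayer perceptrons attains it up to logarithms (Section~\ref{sec:mlp}).
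\end{itemize}

\section{Problem setting}

\paragraph{Notations} The rows of the data are independent copies of $(X,M,Y)\in\RR^d\times\{0,1\}^d\times\RR$. The mask $M$ has $M_j=1$ when $X_j$ is missing. A pattern $m$ has missing indices $mis(m)$, observed indices $obs(m)$, and $|m|$ missing entries. The incomplete vector is $\tX=(X_{obs(M)},M)$. A predictor $f$ has risk $\Rcal(f)=\E(Y-f(\tX))^2$. The Bayes predictor $\tilde f^\star(\tX)=\E[Y\mid\tX]$ has risk $\Rcal^\star$, and any predictor with this risk is called Bayes optimal. The norm $\|\cdot\|$ is the maximum norm, and $\|\cdot\|_Q$ is its supremum over a set $Q$.

\paragraph{Imputations and their shifts} An imputation $\Phi$ is a family of Borel maps $\phi^{(m)}:\RR^{obs(m)}\to\RR^{mis(m)}$. The imputed vector $Z=\Phi(\tX)\in\RR^d$ keeps the observed entries and has $Z_{mis(M)}=\phi^{(M)}(X_{obs(M)})$. For $t\in\RR^d$, the \emph{shifted imputation} $\Phi_t$ uses the maps $\phi^{(m)}+t_{mis(m)}$. In other words, it adds the same number $t_j$ to every imputed entry of column $j$.

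We write $\PP_t$ and $\E_t$ for probability and expectation over $t$ uniform in $[-\delta,\delta]^d$, independent of the data. The imputation $\Phi$ is fixed, or fitted on a separate sample, before $t$ is drawn.

\paragraph{Assumptions} Section~\ref{sec:asym} assumes only $\E Y^2<\infty$. Sections~\ref{sec:finite} and~\ref{sec:mlp} assume
\[
X\in[-1,1]^d,\qquad |Y|\le 1,\qquad d\ge2,\qquad n\ge 2,\qquad 0<\delta\le1 .
\]
Unless stated otherwise, the joint law of $(X,M,Y)$ is arbitrary.

\paragraph{Smoothness} Let $\alpha>0$ and $r=\lceil\alpha\rceil-1$. A function on $\RR^s$ belongs to $\Hcal(\alpha,L)$ if its partial derivatives of orders $0,\dots,r$ are bounded by $L$, and those of order $r$ are $(\alpha-r)$-H\"older with constant $L$. We write $\Phi\in\Fcal(\alpha,L)$ when every component of every $\phi^{(m)}$ is in $\Hcal(\alpha,L)$.

\begin{definition}[Aware and blind learners]
An \emph{aware} learner $A$ maps rows $(\tX_i,Y_i)$ to a function of $\tX$. A \emph{blind} learner $B$ maps imputed rows $(Z_i,Y_i)$ to a function on $\RR^d$, and does not depend on $\Phi$. Both are jointly Borel and predict in $[-1,1]$. Their expected risks are written $\E\Rcal(A)$ and $\E\Rcal(B\circ\Phi)$.
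\end{definition}

The regression step of an Impute-then-Regress procedure is a blind learner.

\section{Almost every shift of any imputation is Bayes optimal}\label{sec:asym}

\subsection{A margin in place of transversality}

As observed by \citet{lemorvan}, imputation sends the rows with pattern $m$ to the graph of $\phi^{(m)}$, and one can try to read the pattern from the lowest-dimensional graph containing the row. We keep this idea and measure how far it is from failing. Let
\[
r_m(z)=\big\|z_{mis(m)}-\phi^{(m)}(z_{obs(m)})\big\|,
\]
with $r_0=0$ for the complete pattern.

\begin{definition}[Gap and margin constant]
With the convention $\min\emptyset=\infty$, set
\[
G=\min\{r_m(Z):\ m\ne M,\ |m|\ge|M|\},\qquad
\kappa(\Phi)=\sup_{\varepsilon>0}\frac{\PP(G\le\varepsilon)}{\varepsilon}.
\]
\end{definition}

For a shifted imputation, $Z$, $r_m$ and $G$ are all computed with $\Phi_t$. The condition $\kappa<\infty$ is modeled on the margin condition of \citet{mammen}. Here it does not have to be assumed.

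\subsection{Neither a density nor smoothness is needed}

\begin{theorem}[Distribution-free Bayes optimality]\label{th:shift}
For every law of $(X,M)$, every imputation $\Phi$ and all $\delta,\lambda>0$,
\begin{equation}\label{eq:margin}
\PP_t\big(\kappa(\Phi_t)>\lambda\big)\le\frac{6d^3}{\delta\lambda}.
\end{equation}
Consequently, for Lebesgue-almost every $t\in\RR^d$, the incomplete vector $\tX$ is almost surely a Borel function of $\Phi_t(\tX)$. For such $t$ and every square-integrable response, some $g\circ\Phi_t$ is Bayes optimal, and every universally consistent algorithm run on the imputed data has a risk converging to $\Rcal^\star$.
\end{theorem}

The proof is in Appendix~\ref{app:shift}. Any imputer can thus be repaired by drawing $d$ arbitrarily small random numbers, once. The topological statement also holds without a density, so Theorem~3.1 of \citet{lemorvan} is a special case of the next result (Appendix~\ref{app:residual}).

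\begin{corollary}[Topological genericity]\label{cor:residual}
For every law of $(X,M)$, the $\mathcal C^\infty$ imputations for which $\tX$ is almost surely a function of $\Phi(\tX)$ form a dense $G_\delta$ set in the Whitney $\mathcal C^\infty$ topology.
\end{corollary}

The proof of Theorem~\ref{th:shift} starts from a simple fact. If $m\ne M$ and $|m|\ge|M|$, some coordinate $j$ is missing in $m$ and observed in $M$. Changing $t_j$ then moves the graph of pattern $m$ and leaves the row in place. The Hardy--Littlewood maximal inequality turns this into a bound at all scales at once. Finite-dimensional perturbations are the standard tool of prevalence \citep{hunt}, and \citet{baranski} use them to get almost sure injectivity under a condition on the dimension of the measure. No such condition is needed here.

\paragraph{Conditional imputation can need the shift} Let $X$ be uniform on $\{x\in[-1,1]^2:|x_1-x_2|\le1/4\}$, let $Y=X_1^2$, and erase each entry independently with probability $1/2$. Conditional-mean imputation sends both $(z,\mathtt{NA})$ and $(\mathtt{NA},z)$ to $(z,z)$ when $|z|\le3/4$. The two patterns have the same positive density on this segment, but their Bayes predictors are $z^2$ and $z^2+1/48$. Hence no regression function, continuous or not, is Bayes optimal at $t=0$. \citet{mctavish} describe a related failure of perfect imputation under informative missingness.

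\section{Finite samples: dropping the mask has a price}\label{sec:finite}

No rate can hold for all universally consistent algorithms, since such an algorithm may ignore almost all of its data. We therefore ask how closely a blind learner can follow an aware one. The answer is given by
\[
\rho_n=\big(n^{\alpha}\delta^{d-1}\big)^{-1/(\alpha+d-1)} .
\]

\subsection{Any learner can do without the mask}

\begin{theorem}[Removing the mask from any learner]\label{th:upper}
Let $1\le k\le n$ and let $A$ be an aware learner using $n-k$ rows. There is a blind learner $B$ using $n$ rows, depending only on $(A,n,k,d)$, with the following property. For every law of $(X,M,Y)$, all $\alpha,L>0$ and every $\Phi\in\Fcal(\alpha,L)$,
\begin{align}
\E\Rcal(B\circ\Phi)&\le\E\Rcal(A)+\frac Ck\,\big(1+n\kappa(\Phi)\big)^{\frac{d-1}{\alpha+d-1}},\label{eq:fixed}\\
\E_t\E\Rcal(B\circ\Phi_t)&\le\E\Rcal(A)+C\,\frac nk\,\rho_n,\label{eq:avg}
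\end{align}
where $C$ depends only on $(d,\alpha,L)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The risk of $A$ appears with constant one, and $A$ is arbitrary. Guarantees obtained with the mask, for instance under the compositional assumptions of \citet{ma}, therefore carry over to bounded imputed data up to the additive term. The learner $B$ needs no knowledge of $\alpha$, $L$ or $\delta$.

Since $\Phi_t\in\Fcal(\alpha,L+\|t\|)$, Theorem~\ref{th:shift} and \eqref{eq:fixed} with $k=\lceil n/2\rceil$ give a price $O(n^{-\alpha/(\alpha+d-1)})$ for almost every \emph{fixed} shift. For the $\mathcal C^\infty$ imputations of \citet{lemorvan}, the price is almost parametric. Indeed, after a cutoff outside the cube, which does not change the data, they are H\"older of every order. Taking $k=\lceil n/\log n\rceil$ for large $n$, and almost any shift, a blind learner matches any aware learner trained on $(1-o(1))n$ rows up to $O(n^{-1+\gamma})$ for every $\gamma>0$.

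The proof has two steps. First, $B$ runs $A$ under every possible array of masks and combines the results by exponential weights \citep{vovk,catoni}. This costs the number of bits needed to describe the true masks given the imputed table. Second, we construct a short description. It has to be exact, because one wrong mask may ruin an arbitrary $A$. We enclose each graph in a piecewise polynomial tube, and refine the tube only where a row of another pattern comes close. This adapts classical tree codes for smooth functions \citep{birman,cohen}, and the margin bounds the number of refinements.

\subsection{Even the conditional expectation pays in full}

\begin{theorem}[Lower bound]\label{th:lower}
Let $\alpha,L>0$, $\delta\le1/8$ and $0<q\le1/2$. For every blind learner $B$ using $n$ rows, even one that is told $t$, there are a law and an imputation $\Phi\in\Fcal(\alpha,L)$ such that:
\begin{enumerate}
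\item[(i)] $X$ has a density, $Y=X_d^2$, and only $X_d$ can be missing, with probability $q$ independently of $X$;
\item[(ii)] $\Phi$ imputes $X_d$ by its conditional expectation given the other coordinates;
\item[(iii)] the Bayes predictor is $X_d^2$ when $X_d$ is observed, and $1/6+2\delta^2/3$ otherwise;
\end{enumerate}
and, with $c=c(d,\alpha,L)>0$,
\begin{equation}\label{eq:lower}
\E_t\E\Rcal(B\circ\Phi_t)-\Rcal^\star\ge c\,\min\Big\{q,\ \delta^{-1}(1+nq)^{-\frac{\alpha}{d-1}}\Big\}.
\end{equation}
For $q=\min\{1/2,\rho_n\}$, the right side is at least $c'\min\{1,\rho_n\}$, with $c'=c'(d,\alpha,L)>0$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By (iii), a single aware learner is Bayes optimal for all these laws without using any data. The two theorems therefore determine the price of the mask. For $\delta\le1/8$, with $A$ using $\lfloor n/2\rfloor$ rows and $B$ using $n$ rows,
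\[
\sup_A\ \inf_B\ \sup_{\text{law},\ \Phi\in\Fcal(\alpha,L)}
\Big(\E_t\E\Rcal(B\circ\Phi_t)-\E\Rcal(A)\Big)\ \asymp\ \min\{1,\rho_n\},
\]
with constants depending only on $(d,\alpha,L)$. \citet{lemorvan} argued that the discontinuities created by conditional imputation make learning harder. Theorem~\ref{th:lower} quantifies this difficulty for all blind learners.

\subsection{When is the price lower?}

The worst case combines a nonparametric imputation with a rare pattern. Excluding either one helps. Below, $\nu$ denotes the uniform distribution on the cube $[-1,1]^s$ of the appropriate dimension.

\begin{proposition}[Two cheaper regimes]\label{prop:cheap}
Let $1\le k\le n$ and let $A$ be an aware learner using $n-k$ rows.
\begin{enumerate}
\item[(a)] Let $(\Phi^\theta)_{\theta\in[-1,1]^p}$ be a family of imputations. Suppose that for observed entries in $[-1,1]$, the imputed values are $\Lambda$-Lipschitz in $\theta$, with $\Lambda\ge1$. There is a blind learner $B$, depending on the family and on $\delta$, such that for every law and every $\theta$,
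\[
\E_t\E\Rcal(B\circ\Phi^\theta_t)\le\E\Rcal(A)+C\,\frac{(p+d)\log(nd\Lambda/\delta)}{k},
\]
where $C$ is an absolute constant.
\item[(b)] Let $\alpha<d-1$ and $q>0$. Consider the laws for which every pattern $m\neq0$ of positive probability satisfies $\PP(M=m,\,X_{obs(m)}\in\cdot\,)\ge q\,\nu(\cdot)$. There is a blind learner $B$, depending on $(\alpha,L)$, such that for all these laws and all $\Phi\in\Fcal(\alpha,L)$,
\[
\E_t\E\Rcal(B\circ\Phi_t)\le\E\Rcal(A)+C\,\frac nk\,n^{-\frac{\alpha}{d-1}}\log^3n,
\]
where $C$ depends only on $(d,\alpha,L,q,\delta)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:cheap}. The bound in (a) has no exponential dependence on $d$, although all $2^d$ patterns may occur. The exponent in (b) is optimal: the laws constructed for Theorem~\ref{th:lower} satisfy its hypothesis, and for fixed $q$ and $\delta$ the bound \eqref{eq:lower} is of order $n^{-\alpha/(d-1)}$.

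\section{The minimax rate, and an MLP that nearly attains it}\label{sec:mlp}

Let $\mathcal P(\beta,L)$ be the set of laws for which each $\tilde f^\star(\cdot,m)$ has a version in $\Hcal(\beta,L)$. Fix $\delta\le1/8$ and set
\[
v_n=n^{-\frac{2\beta}{2\beta+d}}+n^{-\frac{\alpha}{\alpha+d-1}} .
\]
Constants in this section depend only on $(d,\alpha,\beta,L,\delta)$.

\begin{corollary}[Minimax rate of Impute-then-Regress]\label{cor:minimax}
Over blind learners using $n$ rows,
\[
\inf_B\ \sup_{\text{law}\in\mathcal P(\beta,L),\ \Phi\in\Fcal(\alpha,L)}
\Big(\E_t\E\Rcal(B\circ\Phi_t)-\Rcal^\star\Big)\asymp v_n .
\]
The minimax rate over aware learners is $n^{-2\beta/(2\beta+d)}$. The two rates agree if and only if $\alpha\ge2\beta(d-1)/d$.
\end{corollary}

So dropping the mask leaves the rate unchanged when the imputation is about twice as smooth as the Bayes predictors. The learner of Theorem~\ref{th:upper} is not meant to be computed. On these classes, however, a standard estimator does almost as well.

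\begin{proposition}[A plain MLP is nearly optimal]\label{prop:mlp}
There are a ReLU architecture of depth $O(\log n)$ and an integer $S=O(nv_n\log n)$ with the following property. Let $B$ minimize the empirical squared loss on the imputed data, to within $1/n$, over the networks of this architecture with values in $[-1,1]$ and at most $S$ nonzero parameters. Then, for every law in $\mathcal P(\beta,L)$ and every $\Phi\in\Fcal(\alpha,L)$,
\[
\E_t\E\Rcal(B\circ\Phi_t)-\Rcal^\star\le C\,v_n\log^6n .
\]
\end{proposition}

Both results are proved in Appendix~\ref{app:mlp}. The exponent $\alpha/(\alpha+d-1)$ is familiar from the estimation of boundaries \citep{korostelev}, and $v_n$ is the rate found by \citet{imaizumi} for piecewise smooth regression. We borrow their idea of switching between subnetworks with ReLU gates. Their results require a design with a bounded density, so they do not cover imputed data, which put positive mass on Lebesgue-null graphs.

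\section{Conclusion}

After a small random shift, any imputation preserves all the information in the incomplete data, whatever their distribution. What remains is the statistical cost of locating the imputed entries. In the worst case this cost is of order $n^{-\alpha/(\alpha+d-1)}$, so it is governed by the smoothness of the imputation and is not reduced by its accuracy.

Our finite-sample results assume bounded data and an imputation chosen independently of the training rows. Their constants over H\"older classes may grow quickly with $d$, and they do not address optimization. It remains open whether the reduction of Theorem~\ref{th:upper} can be made computationally efficient.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:shift}}\label{app:shift}

For a finite measure $\mu$ on $\RR$, let $\mu^*(x)=\sup_{\varepsilon>0}\mu([x-\varepsilon,x+\varepsilon])/(2\varepsilon)$. The maximal inequality \citep[Theorem~7.4]{rudin} states that $\{\mu^*>\gamma\}$ has Lebesgue measure at most $3\mu(\RR)/\gamma$.

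We may assume $\lambda\ge6d^3/\delta$, since \eqref{eq:margin} is trivial otherwise. The map $t\mapsto\kappa(\Phi_t)$ is Borel, because the supremum defining it can be restricted to rational $\varepsilon$.

\paragraph{Step 1: one measure per coordinate.} Consider the pairs $(m,m')$ with $m\ne m'$ and $|m|\ge|m'|$. For each of them, the set $J=mis(m)\setminus mis(m')$ is nonempty. Write $Z^t=\Phi_t(\tX)$, and for $j\in mis(m)$ put
\[
W^m_j=X_j-\phi^{(m)}_j\big(Z^t_{obs(m)}\big).
\]
Each coordinate $Z^t_l$ depends on $t$ only through $t_l$. Hence $W_j^m$ does not depend on $t_{mis(m)}$. On $\{M=m'\}$ we have $Z^t_j=X_j$ for $j\in J$, so the residual for $\Phi_t$ satisfies
\[
r_m(Z^t)\ge\max_{j\in J}|W^m_j-t_j| .
\]
Let $\varepsilon_0=\delta/(2d^2)$, and define finite measures on $\RR$ by
\[
\mu_j(E)=\sum_{(m,m'):\ \min J=j}\PP\Big(M=m',\ W^m_j\in E,\ |W^m_l-t_l|\le\varepsilon_0\ \text{ for all }l\in J\setminus\{j\}\Big).
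\]
The measure $\mu_j$ may depend on the other coordinates of $t$, but not on $t_j$. For $\varepsilon\le\varepsilon_0$, a union bound gives
\begin{equation}\label{eq:union}
\PP(G\le\varepsilon)\le\sum_{j=1}^d\mu_j([t_j-\varepsilon,t_j+\varepsilon])\le2\varepsilon\sum_{j=1}^d\mu_j^*(t_j).
\end{equation}

\paragraph{Step 2: their total mass.} Integrate first over the $t_l$ with $l\in J\setminus\{j\}$. By Fubini's theorem, the term $(m,m')$ has average mass at most $\PP(M=m')(\varepsilon_0/\delta)^{|J|-1}$.

Fix $m'$. A pattern $m$ with $|J|=a$ is obtained by adding $a$ indices to $mis(m')$ and removing at most $a$. Since $a\geq1$ forces $|m'|\le d-1$, there are at most $d^a(|m'|+1)^a\le d^{2a}$ such patterns. Therefore
\[
\E_t\sum_{j=1}^d\mu_j(\RR)\le\sum_{a\ge1}d^{2a}(2d^2)^{-(a-1)}=2d^2 .
\]

\paragraph{Step 3: the margin.} Apply the maximal inequality in $t_j$, with the other coordinates fixed, and sum over $j$:
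\[
\PP_t\Big(\max_j\mu_j^*(t_j)>\frac{\lambda}{2d}\Big)\le\frac1{2\delta}\cdot\frac{3\cdot2d^2}{\lambda/(2d)}=\frac{6d^3}{\delta\lambda}.
\]
Outside this event, \eqref{eq:union} gives $\PP(G\le\varepsilon)\le\lambda\varepsilon$ for all $\varepsilon\le\varepsilon_0$. The same bound holds for larger $\varepsilon$ because $\lambda\varepsilon_0\ge1$. This proves \eqref{eq:margin}.

\paragraph{Step 4: Bayes optimality.} Let $\lambda\to\infty$ for each integer $\delta$. We get $\kappa(\Phi_t)<\infty$ for almost every $t\in\RR^d$, and then $G>0$ almost surely. Since $r_M(Z^t)=0$, the mask $M$ is almost surely the unique maximizer of $|m|$ among the patterns with $r_m(Z^t)=0$. Erasing the corresponding entries of $Z^t$ gives $\tX=\Psi(Z^t)$ for a Borel map $\Psi$.

The function $g=\tilde f^\star\circ\Psi$ satisfies $\Rcal(g\circ\Phi_t)=\Rcal^\star$. Thus $\Rcal^\star$ is also the Bayes risk of the pair $(Z^t,Y)$, which a universally consistent algorithm approaches by definition. \qed

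We will use two consequences of \eqref{eq:margin}. For $0<\gamma<1$, integrating the tail gives
\begin{equation}\label{eq:moment}
\E_t\,\kappa(\Phi_t)^\gamma\le\frac{(6d^3/\delta)^\gamma}{1-\gamma}.
\end{equation}
Since $\PP(G\le\varepsilon)\le\min\{1,\varepsilon\kappa(\Phi_t)\}$, we also have, for all $\varepsilon>0$ and $n\ge2$,
\begin{equation}\label{eq:meangap}
\E_t\PP(G\le\varepsilon)\le\frac1n+\int_{1/n}^1\PP_t\big(\kappa(\Phi_t)>u/\varepsilon\big)\,du\le\frac1n+\frac{6d^3\varepsilon\log n}{\delta}.
\end{equation}

\subsection{Proof of Corollary~\ref{cor:residual}}\label{app:residual}

Let $e(\Phi)=\inf_h\E\|M-h(\Phi(\tX))\|^2$, the infimum being over bounded continuous $h:\RR^d\to\RR^d$. These maps are dense in $L^2$ of any Borel probability on $\RR^d$. So $e(\Phi)=0$ exactly when $M$, and hence $\tX$, is almost surely a function of $\Phi(\tX)$.

For each $h$, dominated convergence shows that the expectation is continuous in $\Phi$ for the metrizable topology of locally uniform convergence. The sets $\{e<1/i\}$ are thus open in this topology, and also in the finer Whitney topology. Hence $\{e=0\}$ is a $G_\delta$.

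For density, fix $\Phi$ and a basic Whitney neighborhood of it. This neighborhood bounds finitely many derivatives of a perturbation by a positive continuous function. There are smooth functions $w_m>0$ on $\RR^{obs(m)}$ such that $(\phi^{(m)}+w_m\,t_{mis(m)})_m$ lies in the neighborhood for all $t\in[-1,1]^d$. To obtain them, sum a locally finite, compactly supported partition of unity with small enough positive coefficients.

Let $Z^t$ now denote the data imputed by this perturbed family, and take $(m,m')$, $j\in J$ and $W_j^m$ as in Step~1 above. On $\{M=m'\}$, the equality $r_m(Z^t)=0$ forces $t_j=W^m_j/w_m(Z^t_{obs(m)})$. The right side does not depend on $t_j$. By Fubini's theorem, $G>0$ almost surely for almost every $t$, and Step~4 gives $e=0$ for these perturbations. \qed

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Write $\bfM=(M_1,\dots,M_n)$ and $\bfZ=(Z_1,\dots,Z_n)$, and let $G_i$ be the gap of row $i$. A \emph{mask prior} is a function $\pi(\bfm\mid\bfz)\ge0$ of $\bfm\in(\{0,1\}^d)^n$ and $\bfz\in(\RR^d)^n$, Borel in $\bfz$, with $\sum_{\bfm}\pi(\bfm\mid\bfz)\le1$.

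\begin{lemma}[From descriptions to predictions]\label{lem:agg}
For every mask prior $\pi$ and every aware learner $A$ using $n-k$ rows, there is a blind learner $B$ using $n$ rows such that, for every law and every $\Phi$,
\[
\E\Rcal(B\circ\Phi)\le\E\Rcal(A)+\frac8k\,\E\log\frac1{\pi(\bfM\mid\bfZ)} .
\]
\end{lemma}

\begin{proof}
Let $(z_i,y_i)_{i\le n}$ be the imputed data and $I=\{n-k+1,\dots,n\}$. For each array $\bfm$, erase the entries $mis(m_i)$ of each $z_i$, train $A$ on the first $n-k$ resulting rows, and call $p_i(\bfm)$ its prediction on row $i\in I$. For $n-k<i\le n+1$, set
\[
w_i(\bfm)=\pi(\bfm\mid\bfz)\exp\Big(-\frac18\sum_{l\in I,\ l<i}(y_l-p_l(\bfm))^2\Big),\qquad \bar w_i=\sum_{\bfm}w_i(\bfm).
\]
For $i\in I$, let $\hat y_i=\sum_{\bfm}w_i(\bfm)p_i(\bfm)/\bar w_i$, or $\hat y_i=0$ if $\bar w_i=0$.

For $|y|\le1$, the function $u\mapsto e^{-(y-u)^2/8}$ is concave on $[-1,1]$. When the weights are not all zero, Jensen's inequality gives $e^{-(y_i-\hat y_i)^2/8}\ge \bar w_{i+1}/\bar w_i$. Multiply over $i\in I$, and use $\bar w_{n-k+1}\le1$ and $\bar w_{n+1}\ge w_{n+1}(\bfm)$. For every $\bfm$ we obtain
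\[
\sum_{i\in I}(y_i-\hat y_i)^2\le\sum_{i\in I}(y_i-p_i(\bfm))^2+8\log\frac1{\pi(\bfm\mid\bfz)},
\]
which is trivially true when $\pi(\bfm\mid\bfz)=0$. At $\bfm=\bfM$, erasing returns the true incomplete rows. The sum on the right then has expectation $k\,\E\Rcal(A)$.

The number $\hat y_i$ is a function of $z_1,\dots,z_n$ and $y_1,\dots,y_{i-1}$. Let $\hat g_i(z)$ be its value when $z_i$ is replaced by $z$. The function $\hat g_i$ depends only on the rows other than $i$. By independence, $\E(Y_i-\hat y_i)^2=\E\Rcal(\hat g_i\circ\Phi)$. Let $B$ output $k^{-1}\sum_{i\in I}\hat g_i$, and conclude by convexity of the risk.
\end{proof}

\begin{lemma}[A short exact description of the masks]\label{lem:code}
There is a mask prior $\pi$, depending only on $(n,d)$, such that for every law, all $\alpha,L>0$ and every $\Phi\in\Fcal(\alpha,L)$,
\[
\E\log\frac1{\pi(\bfM\mid\bfZ)}\le C(d,\alpha,L)\,\big(1+n\kappa(\Phi)\big)^{\frac{d-1}{\alpha+d-1}} .
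\]
\end{lemma}

\begin{proof}
\emph{Step 1: tubes.} Fix $m\ne0$ and let $s=d-|m|\le d-1$. The dyadic cubes of level $\ell$ partition $[-1,1]^s$ into $2^{\ell s}$ cubes, each with $2^s$ children. When $s=0$ there is one cube per level, a single point. Let $\xi_Q$ be the rescaling of a cube $Q$ to $[-1,1]^s$.

A \emph{description} for $m$ consists of a degree $r\ge0$, a finite dyadic tree whose leaves partition $[-1,1]^s$, and two labels at each node $Q$. The labels are an integer $a_Q$, and a polynomial map $b_Q:\RR^s\to\RR^{|m|}$ of degree at most $r$ with integer coefficients. Let $D$ be the number of monomials of degree at most $r$ in $s$ variables. With $Q'$ the parent of $Q$, define
\[
\tau_Q=2^{-a_Q}\tau_{Q'},\qquad P_Q=P_{Q'}+\frac{\tau_Q}{D}\,b_Q\circ\xi_Q ,
\]
where $\tau_{Q'}=1$ and $P_{Q'}=0$ when $Q$ is the root. The description defines the tube
\[
U_m=\bigcup_{Q\text{ leaf}}\Big\{z\in\RR^d:\ z_{obs(m)}\in Q,\ \|z_{mis(m)}-P_Q(z_{obs(m)})\|\le\tau_Q\Big\}.
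\]
Put $U_0=\RR^d$. A \emph{decoder} is a list of descriptions, one for each $m\ne0$. It assigns to $z$ a pattern maximizing $|m|$ among those with $z\in U_m$, with ties broken in a fixed order.

\emph{Step 2: the prior.} Encode an integer $b$ by a sign bit, $|b|$ ones and a zero. Encode a description by $r$, followed by its nodes in depth-first order. Each node contributes a bit saying whether it is a leaf, then $a_Q$, then the coefficients of $b_Q$. Concatenating over $m$ gives a prefix-free code for decoders. Define
\[
\pi(\bfm\mid\bfz)=\sum 2^{-\text{length}},
\]
where the sum is over the decoders that send $z_i$ to $m_i$ for every $i$. Kraft's inequality shows that $\pi$ is a mask prior. It remains to find a decoder that is correct on all $n$ rows and has small expected length. We may assume $\kappa=\kappa(\Phi)<\infty$. Constants below depend only on $(d,\alpha,L)$.

\emph{Step 3: a bounded number of bits per node.} Fix $m\ne0$ and take $r=\lceil\alpha\rceil-1$. By Taylor's theorem, there is $C_0\ge L$ such that each cube $Q$ of level $\ell$ has a polynomial map $T_Q$ of degree at most $r$ with $\|\phi^{(m)}-T_Q\|_Q\le C_02^{-\alpha\ell}$. Let $\tau_\ell$ be the power of two in $[2C_02^{-\alpha\ell},4C_02^{-\alpha\ell})$. Choose $a_Q$ so that $\tau_Q=\tau_\ell$ at level $\ell$. These integers are bounded by a constant.

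Working down from the root, obtain $b_Q$ by rounding each coefficient of
\[
\frac D{\tau_\ell}\,(T_Q-P_{Q'})\circ\xi_Q^{-1}
\]
to a nearest integer. Monomials are bounded by one on $[-1,1]^s$, so $\|P_Q-T_Q\|_Q\le\tau_\ell/2$. Hence
\begin{equation}\label{eq:tube}
\|\phi^{(m)}-P_Q\|_Q\le\tau_\ell .
\end{equation}
For $\ell\ge1$, applying \eqref{eq:tube} to the parent gives $\|T_Q-P_{Q'}\|_Q\le\tau_\ell/2+\tau_{\ell-1}\le C\tau_\ell$. At the root, $\|T_Q\|_Q\le L+C_0\le\tau_0$. All norms on polynomials of degree at most $r$ are equivalent, so the coefficients of $b_Q$ are bounded by a constant. Each node therefore costs at most $C$ bits.

\emph{Step 4: the tree.} Call row $i$ a \emph{rival} if $M_i\ne m$ and $|M_i|\le|m|$. Starting from the root, split a node $Q$ of level $\ell$ exactly when some rival satisfies
\[
Z_{i,obs(m)}\in Q\quad\text{and}\quad r_m(Z_i)\le2\tau_\ell .
\]
Such a row has $G_i\le2\tau_\ell$, and it causes at most one split per level. The expected number of splits is thus at most
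\[
\sum_{\ell\ge0}\min\big\{2^{\ell(d-1)},\ 8C_0\,n\kappa\,2^{-\alpha\ell}\big\}\le C(1+n\kappa)^{\frac{d-1}{\alpha+d-1}} .
\]
For the last inequality, use the first term while $2^{\ell(\alpha+d-1)}\le1+n\kappa$ and the second term afterwards, and sum the two geometric series. In particular, the tree is almost surely finite. It has one root and $2^s$ further nodes per split. The expected length of the description therefore obeys the same bound, with a larger constant.

\emph{Step 5: correctness.} By \eqref{eq:tube}, every row with pattern $m$ lies in $U_m$. Now consider a rival. Either $Z_{i,obs(m)}$ lies outside $[-1,1]^s$, or it lies in a leaf of some level $\ell$ and $r_m(Z_i)>2\tau_\ell$. In both cases $Z_i\notin U_m$, using \eqref{eq:tube} in the second.

Carry out this construction for every $m\ne0$. Each $Z_i$ then lies in $U_{M_i}$ and in no other $U_m$ with $|m|\ge|M_i|$. The decoder returns $\bfM$, so $\log(1/\pi(\bfM\mid\bfZ))$ is at most its length. Summing the expected lengths over $m$ proves the lemma.
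\end{proof}

Lemmas~\ref{lem:agg} and~\ref{lem:code} give \eqref{eq:fixed}. To get \eqref{eq:avg}, apply \eqref{eq:fixed} to $\Phi_t\in\Fcal(\alpha,L+1)$ and set $\gamma=(d-1)/(\alpha+d-1)$. By \eqref{eq:moment},
\[
\E_t\big(1+n\kappa(\Phi_t)\big)^\gamma\le1+n^\gamma\,\E_t\kappa(\Phi_t)^\gamma\le C(n/\delta)^\gamma=Cn\rho_n .
\]
This proves Theorem~\ref{th:upper}. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We argue cell by cell, as in Assouad's method, but with a continuous prior. A finite prior would not suffice: a learner could treat all the finitely many candidate graphs as imputed, at no cost on the complete rows.

\paragraph{Step 1: the laws.} Let $s=d-1$ and $N=\lceil(48nq)^{1/s}\rceil$. Divide $[-1,1]^s$ into $N^s$ equal cubes $Q$ with centers $u_Q$. Let $Q^\circ$ be the concentric cube with half the side, so that $\nu(Q^\circ)=(2N)^{-s}$. Fix a smooth $b:\RR^s\to[0,1]$, supported in $(-1,1)^s$ and equal to one on $[-1/2,1/2]^s$. For $\theta=(\theta_Q)\in[-1,1]^{N^s}$, put
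\[
\phi_\theta(u)=\varepsilon\sum_Q\theta_Q\,b\big(N(u-u_Q)\big),\qquad\varepsilon=\min\{q\delta,\ c_1N^{-\alpha}\}.
\]
The bumps have disjoint supports, so $\phi_\theta\in\Hcal(\alpha,L)$ when $c_1=c_1(d,\alpha,L)$ is small enough.

Let $X=(U,V)$, where $U\sim\nu$ and, given $U=u$, the variable $V$ has the density
\[
p_\theta(v\mid u)=\frac14+\frac{\mathbf 1\{|v|\le2\delta\}}{8\delta}+\frac32\,\phi_\theta(u)\,v,\qquad v\in[-1,1].
\]
The last term is odd in $v$, and at most $3/16$ in absolute value. So $p_\theta$ is a density, and it is at least $1/(8\delta)$ on $[-2\delta,2\delta]$. Its mean is $\phi_\theta(u)$ and its second moment is $\sigma^2=1/6+2\delta^2/3$.

Let $Y=V^2$, erase $V$ with probability $q$ independently of $X$, and impute it by $\phi_\theta(U)$. Use the zero imputation for the patterns that do not occur. Properties (i)--(iii) hold. From now on, fix $t\in[-\delta,\delta]^d$.

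\paragraph{Step 2: the loss in a cell.} For a Borel function $g:\RR^d\to\RR$ and $\vartheta\in[-1,1]$, let $a_Q(g,\vartheta)$ be the fraction of points $u\in Q^\circ$ at which $|g(u,t_d+\varepsilon\vartheta)-\sigma^2|<1/20$. Let $\bar a_Q(g)=\frac12\int_{-1}^1a_Q(g,\vartheta)\,d\vartheta$.

If $|v-t_d|\le\varepsilon$, then $|v|\le2\delta\le1/4$, and so $\sigma^2-v^2>1/10$. At such a point, a value of $g$ within $1/20$ of $\sigma^2$ misses the Bayes prediction for a complete row by at least $1/20$. Any other value misses the Bayes prediction for an incomplete row by at least $1/20$. The excess risk of $g\circ\Phi_t$ under $\theta$ is therefore at least
\[
\frac{(2N)^{-s}}{400}\sum_Q\Big[(1-q)\frac{2\varepsilon}{8\delta}\,\bar a_Q(g)+q\big(1-a_Q(g,\theta_Q)\big)\Big].
\]
Since $1-q\ge1/2$ and $q\ge\varepsilon/\delta$, this is at least
\begin{equation}\label{eq:cell}
\frac{(2N)^{-s}\,\varepsilon}{3200\,\delta}\sum_Q\Delta_Q(g,\theta_Q),\qquad
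\Delta_Q(g,\vartheta)=\bar a_Q(g)+1-a_Q(g,\vartheta).
\end{equation}
For every $g$, the function $\Delta_Q(g,\cdot)$ takes values in $[0,2]$ and has average one on $[-1,1]$.

\paragraph{Step 3: the sample says little about a cell.} Let $\theta'$ be $\theta$ with $\theta_Q$ replaced by zero. Consider the squared Hellinger distance $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ between the laws of one row $(Z,M,Y)$ under $\theta$ and $\theta'$. These laws agree on $\{U\notin Q\}$. Incomplete rows with $U\in Q$ contribute at most $2qN^{-s}$. For $u\in Q$ we have $p_{\theta'}(\cdot\mid u)\ge1/4$, so complete rows contribute at most
\[
N^{-s}\int_{-1}^1\frac{(3\varepsilon v/2)^2}{1/4}\,dv=6\varepsilon^2N^{-s}\le qN^{-s}.
\]
Now $H^2$ is subadditive over independent rows, and total variation is at most $H$. The two training samples are thus within total variation $\sqrt{3nqN^{-s}}\le1/4$. For the output $\hat g$ of the learner, this gives
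\[
\E_\theta\,\Delta_Q(\hat g,\theta_Q)\ge\E_{\theta'}\,\Delta_Q(\hat g,\theta_Q)-\tfrac12 .
\]
Draw $\theta$ uniformly. The law of $\hat g$ under $\theta'$ does not depend on $\theta_Q$, so the right side has average $1/2$.

\paragraph{Step 4: conclusion.} By \eqref{eq:cell}, the expected excess risk, averaged over $\theta$, is at least $2^{-s}\varepsilon/(6400\delta)$. This holds for every $t$. Some $\theta$ therefore satisfies the same bound on average over $t$. Since $N\le C(1+nq)^{1/s}$, this proves \eqref{eq:lower}.

Finally, let $q=\min\{1/2,\rho_n\}$. We have $n\rho_n=(n/\delta)^{s/(\alpha+s)}\ge1$, and hence
\[
\delta^{-1}(1+nq)^{-\alpha/s}\ge\delta^{-1}(2n\rho_n)^{-\alpha/s}=2^{-\alpha/s}\rho_n .
\]
This gives the last assertion. \qed

\subsection{Proof of Proposition~\ref{prop:cheap}}\label{app:cheap}

A \emph{guessing rule} predicts $m_i$ as a Borel function of $z_1,\dots,z_i$ and $m_1,\dots,m_{i-1}$. For a finite set $\Gamma$ of rules, define the mask prior
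\[
\pi(\bfm\mid\bfz)=\frac1{|\Gamma|}\sum_{\text{rules in }\Gamma}\ \prod_{i=1}^n\Big[\Big(1-\frac1n\Big)\mathbf 1\{m_i\text{ is the guess}\}+\frac{2^{-d}}n\Big].
\]
If some rule in $\Gamma$ makes $K$ mistakes on $(\bfM,\bfZ)$, then
\begin{equation}\label{eq:guess}
\log\frac1{\pi(\bfM\mid\bfZ)}\le\log|\Gamma|+2+K(d+\log n).
\end{equation}
By Lemma~\ref{lem:agg}, it suffices to bound $|\Gamma|$ and $\E_t\E K$.

\paragraph{Part (a).} Let $\varepsilon=\delta/(12d^3n^2)$. A grid in $(\theta,t)$ gives at most $(C\Lambda/\varepsilon)^{p+d}$ imputations such that every $\Phi_t^\theta$ is within $\varepsilon$ of one of them, uniformly over observed entries in $[-1,1]$.

Each grid element defines a rule. It guesses a pattern maximizing $|m|$ among those for which $z_{i,obs(m)}$ lies in the cube and the residual, computed with this element, is at most $\varepsilon$. The pattern $0$ is always allowed. The rule attached to an element within $\varepsilon$ of $\Phi^\theta_t$ is correct whenever $G_i>2\varepsilon$. By \eqref{eq:meangap}, it has $\E_t\E K\le n(1/n+n^{-2}\log n)\le2$. Substituting in \eqref{eq:guess} proves (a).

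\paragraph{Part (b).} We first recall a standard fact, with its proof. Suppose that $f\in\Hcal(\alpha,2L+2)$, and that every point of $[-1,1]^s$ is within $h$ of a zero of $f$ in this cube. Then
\begin{equation}\label{eq:zeros}
\|f\|_{[-1,1]^s}\le Ch^\alpha .
\end{equation}
By equivalence of norms, there is $C_1\ge1$ such that any polynomial $P$ of degree less than $\alpha$ is $(C_1\|P\|_Q/a)$-Lipschitz on any cube $Q$ of side $a$. If $4C_1h>2$, then \eqref{eq:zeros} follows from $|f|\le2L+2$. Otherwise, take a subcube $Q$ of side $4C_1h$ and a Taylor polynomial $P$ with $\|f-P\|_Q\le Ch^\alpha$. Every point of $Q$ is within $2h$ of a zero lying in $Q$. Hence $\|P\|_Q\le Ch^\alpha+\|P\|_Q/2$, and \eqref{eq:zeros} follows.

We use one rule for each set $\mathcal S$ of nonzero patterns, so $\log|\Gamma|\le2^d$. At row $i$, call $m\in\mathcal S$ \emph{admissible} if some map with components in $\Hcal(\alpha,L+1)$ has a graph over the cube that contains $z_i$ and all earlier $z_l$ with $m_l=m$. This is a closed condition on $\bfz$, by the Arzel\`a--Ascoli theorem. The pattern $0$ is always admissible. The rule guesses an admissible pattern maximizing $|m|$.

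Take for $\mathcal S$ the nonzero patterns of positive probability. The true pattern is then almost surely admissible. Let $h_i=C_2(\log n/i)^{1/(d-1)}$, with $C_2=C_2(d,q)$ large, so that in particular $h_1>1$.

Suppose $h_i\le1$, and let $m\in\mathcal S$. Split the cube into at most $(3/h_i)^{d-1}$ equal cells of side at most $h_i$. The probability that some cell contains no earlier row of pattern $m$ is at most
\[
(3/h_i)^{d-1}\exp\big(-q(i-1)(h_i/3)^{d-1}\big)\le1/n .
\]
Outside these events, \eqref{eq:zeros} shows that any map witnessing admissibility is within $Ch_i^\alpha$ of the true shifted map on the cube. When $h_i>1$, this holds by boundedness. In both cases, a wrong guess forces $G_i\le Ch_i^\alpha$. By \eqref{eq:meangap}, and since $\alpha<d-1$,
\[
\E_t\E K\le\sum_{i=1}^n\Big(\frac{2^d+1}n+Ch_i^\alpha\log n\Big)\le C\,n^{1-\frac\alpha{d-1}}\log^2n .
\]
Substituting in \eqref{eq:guess} proves (b). \qed

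\subsection{Proofs of Corollary~\ref{cor:minimax} and Proposition~\ref{prop:mlp}}\label{app:mlp}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
\emph{Upper bounds.} For $s\le d$ and $\varepsilon\le1$, the restrictions of $\Hcal(\beta,L)$ to $[-1,1]^s$ have a uniform $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-d/\beta}$ \citep{kt}. Choose one net element per pattern and clip to $[-1,1]$. This gives at most $\exp(C\varepsilon^{-d/\beta})$ predictors, one of which has excess risk at most $\varepsilon^2$.

Run the exponential weights argument of Lemma~\ref{lem:agg} on $\lfloor n/2\rfloor$ rows, with these fixed predictors and a uniform prior. It yields an aware learner with excess risk at most $\varepsilon^2+C\varepsilon^{-d/\beta}/n$. For $\varepsilon=n^{-\beta/(2\beta+d)}$, this is $O(n^{-2\beta/(2\beta+d)})$. Now \eqref{eq:avg} with $k=\lceil n/2\rceil$ gives the blind upper bound.

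\emph{Lower bounds.} The proof of Theorem~\ref{th:lower} allows predictors with arbitrary real values. We may thus multiply its response by a small constant, which places the law in $\mathcal P(\beta,L)$. This gives the term $n^{-\alpha/(\alpha+d-1)}$.

The other term is the classical bound of \citet{stone}. It holds without missing values, hence for both kinds of learner. For a bounded response, take $X$ uniform and $Y\in\{-1,1\}$ with conditional mean $\varepsilon\sum_Q\theta_Q\,b(N(x-u_Q))$. Here the bumps are $d$-dimensional, $\theta_Q\in\{-1,1\}$, $N=\lceil n^{1/(2\beta+d)}\rceil$ and $\varepsilon=cN^{-\beta}$. For small $c$, flipping one sign changes the law of a row by $H^2\le C\varepsilon^2N^{-d}\le1/(4n)$. Assouad's lemma \citep[Theorem~2.12]{tsybakov} then shows that any estimator gets a constant fraction of the signs wrong on average. The excess risk is therefore at least $c'\varepsilon^2$.

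Finally, $\alpha/(\alpha+d-1)\ge2\beta/(2\beta+d)$ is equivalent to $\alpha d\ge2\beta(d-1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mlp}]
We use two known results.
\begin{itemize}
\item \emph{Approximation} \citep[Theorem~5]{sh}. On a fixed cube of $\RR^s$, any function in $\Hcal(\gamma,L)$ is uniformly within $\varepsilon\le1$ of a ReLU network with depth $O(\log(2/\varepsilon))$ and $O(\varepsilon^{-s/\gamma}\log(2/\varepsilon))$ nonzero parameters.
\item \emph{Estimation} \citep[Proposition~1]{ma}. Let $|Y|\le1$, and let $\mathcal N$ be a class of $[-1,1]$-valued ReLU networks with a common architecture of depth $D$ and at most $S$ nonzero parameters. A $1/n$-approximate empirical risk minimizer over $\mathcal N$ has expected excess risk at most
\[
\frac2n+2\inf_{g\in\mathcal N}\big(\Rcal(g\circ\Phi_t)-\Rcal^\star\big)+C\,\frac{\big(SD\log(eS)+S\log(ed)\big)\log^3n}{n}.
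\]
Their networks also take the mask as input. We apply the result to a subclass with zero weights on the mask.
\end{itemize}

Let $\varepsilon_1=n^{-\beta/(2\beta+d)}$ and $\varepsilon_2=n^{-\alpha/(\alpha+d-1)}$, and fix $t$. The imputed vector lies in $\Omega=[-L-1,L+1]^d$.

For each $m$, approximate $\tilde f^\star(\cdot,m)$ within $\varepsilon_1$ on the cube, and clip the result to $[-1,1]$. This gives a network $f_m$ of $z_{obs(m)}$, and almost surely $|f_M(Z)-\tilde f^\star(\tX)|\le\varepsilon_1$. For $m\ne0$, approximate the shifted imputation map within $\varepsilon_2$. This gives a network $\hat r_m$ with $|\hat r_m-r_m|\le\varepsilon_2$ on $\Omega$. Define the gate
\[
\chi_m=2\min\big\{1,\max\{0,\,2-\hat r_m/\varepsilon_2\}\big\}.
\]
On $\Omega$, it equals $2$ where $r_m=0$, and it vanishes where $r_m\ge3\varepsilon_2$.

Start from $g=f_0$. Go through the patterns $m\ne0$ in order of increasing $|m|$, and update
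\[
g\leftarrow g+\max\big\{-\chi_m,\ \min\{\chi_m,\ f_m-g\}\big\}.
\]
Each update keeps $g$ in $[-1,1]$. It replaces $g$ by $f_m$ where $\chi_m=2$, and changes nothing where $\chi_m=0$. On $\{G>3\varepsilon_2\}$, the final value is therefore $g(Z)=f_M(Z)$. It follows that
\[
\Rcal(g\circ\Phi_t)-\Rcal^\star\le\varepsilon_1^2+4\,\PP(G\le3\varepsilon_2).
\]
By \eqref{eq:meangap}, the average of the right side over $t$ is $O(v_n\log n)$.

A maximum, a minimum, or the transfer of a value across one layer costs $O(1)$ parameters. So $g$ is a ReLU network of depth $O(\log n)$, and its number of nonzero parameters is at most
\[
S=O\big((\varepsilon_1^{-d/\beta}+\varepsilon_2^{-(d-1)/\alpha})\log n\big)=O(nv_n\log n).
\]
After padding, it fits in one architecture of width $S$ that does not depend on the law, on $\Phi$ or on $t$. The last term of the estimation bound is then $O(v_n\log^6n)$. Averaging that bound over $t$ completes the proof.
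\end{proof}

\end{document}
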